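# Limits on the Linear Convergence of Unfolded ISTA: Sharp Rates for Support Selection and Layer-wise Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Wang and Yin proved that unfolded ISTA (LISTA) has parameters that converge linearly on bounded sparse signals. Their experiments use Gaussian amplitudes and add layers one at a time. We show that each of these features can destroy the linear rate, and we find the rates that replace it.

We first consider networks whose weight products are bounded, or whose coupled layers share one matrix up to bounded preconditioners. On Gaussian amplitudes, the best mean squared error that one parameter sequence can guarantee at every layer $k$ has order $1/(k^2\log k)$. With support selection it has order $1/(k^3\log^{3/2}k)$. If small amplitudes are excluded, support selection restores linear convergence and soft thresholding does not. Greedy layer-wise training costs a further factor $k$, up to logarithms. Even on signals bounded by $B$, it can need $\Omega(B^2)$ layers where $O(\log B)$ suffice.

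Finally, for arbitrary bounded coupled layers and an $m\times n$ dictionary, any linear rate on Gaussian amplitudes has exponent at most $m/n$, up to logarithmic factors.

## 1 Introduction

We consider the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from $b=Ax^*$, where $A\in\mathbb R^{m\times n}$ has unit columns and rank $m<n$. LISTA [1], with the support selection of Chen, Liu, Wang and Yin [2], is the network

$$x^0=0,\qquad x^{k+1}=\eta^{p_k}_{\theta_k}\big(W_1^kb+W_2^kx^k\big),\qquad k=0,1,2,\dots\tag{1}$$

The operator $\eta^p_\theta$ sets entries of magnitude at most $\theta\ge0$ to zero. Any other entry is left unchanged if it is among the $p$ largest in magnitude (ties are broken by index), and is otherwise moved towards zero by $\theta$. Thus $p=0$ is soft thresholding. The network is *coupled* if $W_1^k=(W^k)^T$ and $W_2^k=I-(W^k)^TA$ for some $W^k\in\mathbb R^{m\times n}$. The error and the loss at layer $k$ are

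$$e^k=x^k-x^*,\qquad L_k=\mathbb E\|e^k\|^2 .$$

Unmarked norms are Euclidean or spectral.

Let $\tilde\mu$ be the minimum of $\max_{i\ne j}|W_i^TA_j|$ over matrices whose columns satisfy $W_i^TA_i=1$. The main theorem of [2] assumes $s<(1+1/\tilde\mu)/2$. It provides a coupled network, which may use the same $W$ in all layers, such that

$$\|e^k\|\le sB\,\big((2s-1)\tilde\mu\big)^k\quad\text{for all $k$ and all $s$-sparse $x^*$ with }\|x^*\|_\infty\le B.\tag{2}$$

The same paper shows that uniform convergence with bounded $W_2^k$ forces $\theta_k\to0$, and that support selection can improve the constants in (2).

### 1.1 Related Works

The closest lower bound is due to Liu et al. [3]. For networks that produce no false positives and satisfy a singular value condition, they show that the error decays at most geometrically. This leaves open whether a geometric rate is attainable without the bound $B$, or by a particular training method.

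Support selection is analyzed further in [4, 5]. Those comparisons, like the one in [2], are between upper bounds. We know of no earlier lower bound showing that support selection changes the order of convergence. Both works also introduce input-dependent thresholds, partly to cope with signals outside the training range. Such thresholds lie outside model (1), and our results give a reason to use them.

The survey [6] points out that the parameters in existence theorems need not be the trained ones. Wu et al. [7] identified *short-horizon bias*: greedily tuned learning rates decay too fast on noisy quadratics. We prove a counterpart for thresholds.

Several ingredients are classical. Geometrically decaying subgradient steps are tuned to a bound on the initial distance [8], and vanishing regularization selects a solution when it vanishes slowly [9]. Our upper bounds adapt the estimate behind [8]. They use the pseudo-inverse weight, as in [10], and the null space property [11].

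### 1.2 Motivations and Contributions

The differences between the theory and the experiments of [2] raise three questions.

- Can the amplitude bound in (2) be replaced by a Gaussian tail?
- How much can support selection gain over the best network without it?
- Does layer-wise training find linearly convergent parameters when they exist?

**Our Contributions.** We answer these questions for the *tame* networks of Definition 1. On Gaussian amplitudes the rates of $L_k$ are as follows.

| | Greedy training (up to logs) | Best single sequence | Depth fixed in advance |
|---|---|---|---|
| Soft thresholding | $1/k$ | $1/(k^2\log k)$ | $O(e^{-ck})$ |
| Support selection | $1/k^2$ | $1/(k^3\log^{3/2}k)$ | $O(e^{-ck})$ |

We also prove an exponential separation between support selection and soft thresholding. A second exponential separation, between greedy and optimal parameters, holds for bounded signals. For coupled networks that are not tame, we prove weaker bounds that still lose a factor of about $n/m$.

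## 2 Algorithm Description

Throughout, $q=2$ refers to networks with all $p_k=0$, and $q=3$ to networks with arbitrary $p_k$. Unless stated otherwise, constants may depend on $A$, $s$, and the quantities $p_b,\Lambda$ below. They never depend on the depth or on $B$. All proofs are in the supplementary material.

### 2.1 Necessary Conditions on the Thresholds

**Assumption 1 (Signals).** The support $S$ of $x^*$ is random, with $|S|\le s$ and $\mathbb P(i\in S)=p_b>0$ for every $i$. Given $S$, the nonzero entries are independent copies of a variable $a$ with one of these laws:

- $(\mathrm G)$: standard Gaussian.
- $(\mathrm G_1)$: standard Gaussian conditioned on $|a|\ge1$.
- $(\mathrm U_B)$, for $B\ge4$: uniform on $[-B,B]$ with probability $m/(nB^2)$, and otherwise uniform on $[-4,4]$.

The Bernoulli–Gaussian model simulated in [2], conditioned on $|S|\le s$, is an instance of $(\mathrm G)$.

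**Definition 1.** Fix $\Lambda\ge3$. A network is *bounded* if $\|W_2^k\|\le\Lambda$ for all $k$. It is *tame* if it is bounded and at least one of the following holds:

- (a) $\|W_2^k\cdots W_2^j\|\le\Lambda$ for all $j\le k$.
- (b) It is coupled, and some $u\ne0$ satisfies $W^ku=0$ for all $k$.

Case (a) includes every network with $\|W_2^k\|\le1$, coupled or not, with any $W_1^k$. Case (b) includes $W^k=G_kW$ for a fixed $W$ and bounded $m\times m$ matrices $G_k$, and allows expansive layers. It covers the shared-weight network in (2), as well as ALISTA [3] and ISTA with any bounded step sizes.

Put
$$\delta_k=\frac{\min(\theta_k,1)}{11},\qquad T_k=\sum_{j<k}\theta_j,\qquad \Psi(t)=\mathbb E(|a|-t)_+^2 .$$

**Theorem 1 (Necessary Conditions).** *Let Assumption 1 hold.*

*(i) Let the network be bounded, and assume $q=2$ if the law is $(\mathrm G_1)$. Whenever $\theta_k>0$,*
$$\mathbb P\big(\|e^k\|>\delta_k/\Lambda\big)+\mathbb P\big(\|e^{k+1}\|>\delta_k/\Lambda\big)\ge10^{-4}p_b\,\delta_k^{\,q-2}.\tag{3}$$
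*Consequently, for all $k$,*
$$\delta_k^{\,q}\le10^4\Lambda^2(L_k+L_{k+1})/p_b.\tag{4}$$

*(ii) If the network is tame, then*
$$L_k\ge\frac{p_b}{n}\,\Psi(n\Lambda T_k).\tag{5}$$

Part (i) quantifies the condition $\theta_k\to0$ of [2] and extends it to support selection. A soft threshold $\theta$ biases a constant fraction of the signals, at a cost of order $\theta^2$. With support selection it need only harm signals that have an entry of size $O(\theta)$, at a cost of order $\theta^3$. Part (ii) works in the opposite direction: large signals are recovered only after the thresholds have accumulated.

### 2.2 Projection Layers and Layer-wise Training

A *projection layer* is a coupled layer with weight $W=(AA^T)^{-1}A$, with $p=0$ if $q=2$ and $p=s$ if $q=3$. Only its threshold is free. A *projection network* consists of such layers. It is tame, because its $W_2^k$ is the orthogonal projection onto $\ker A$.

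**Definition 2.** Let $\bar L_k(\tau)$ be the loss obtained by applying a projection layer with threshold $\tau$ to $x^k$. A network is *greedy* if
$$L_k-L_{k+1}\ge\tfrac12\sup_{\tau\ge0}\big(L_k-\bar L_k(\tau)\big)\quad\text{for all }k.$$

Since $\bar L_k(0)\le L_k$, greedy projection networks exist, and every greedy network has nonincreasing loss.

Suppose that training freezes the earlier layers and minimizes the population loss of the next one, over any family containing the projection layers. The result is greedy, even if each stage obtains only half of the best decrease. This idealizes the first stage of the strategy in [2], which also fine-tunes earlier layers at geometrically decaying learning rates.

## 3 Convergence Analysis

As in [2], convergence refers to the outputs of one infinite sequence of layers. Write
$$\omega_k=\frac1{k\sqrt{\log k}}.$$

**Assumption 2 (Null space property).** The constant
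$$\alpha=\max\big\{\|h_I\|_1/\|h\|_1:\ 0\ne h\in\ker A,\ |I|\le s\big\}$$
satisfies $\alpha<1/q$.

For $h\in\ker A$, the identity $W_i^TAh=0$ gives $|h_i|\le\tilde\mu(\|h\|_1-|h_i|)$. Hence Assumption 2 holds whenever $s<(1+1/\tilde\mu)/q$. For $q=2$ this is the condition in (2).

**Theorem 2 (Optimal Rates with and without Support Selection).** *Let Assumption 1 hold.*

*(a) Under $(\mathrm G)$, every tame network satisfies*
$$\limsup_{k\to\infty}\ L_k/\omega_k^{\,q}\ge c>0 .$$
*For $q=2$ the same holds under $(\mathrm G_1)$.*

*Suppose in addition that Assumption 2 holds.*

*(b) Under $(\mathrm G)$, some projection network has $L_k\le C\omega_k^{\,q}$ for all $k\ge2$.*

*(c) Under $(\mathrm G_1)$ with $q=3$, some projection network has $L_k\le Ce^{-ck}$ for all $k$.*

*(d) Under $(\mathrm G)$, for each $K$ some projection network has $L_K\le Ce^{-cK}$.*

**Discussion.** Parts (a) and (b) determine the best bound valid at all layers, including its logarithmic factor. In particular, a Gaussian tail cannot replace the bound $B$ in (2) for tame networks. This holds for every dictionary, however incoherent, and for every way of choosing the sequence.

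Under $(\mathrm G_1)$, parts (a) and (c) show that support selection turns a polynomial rate into a linear one. Part (d) locates the obstruction: a network of known depth can begin with thresholds suited to that depth, while a single sequence cannot.

**Theorem 3 (Convergence of Layer-wise Training).** *Let Assumptions 1 and 2 hold.*

*(a) Under $(\mathrm G)$, every tame greedy network satisfies*
$$\limsup_{k\to\infty}\ k^{q-1}(\log k)^{q/2}L_k\ge c>0 .$$
*Every greedy projection network has $L_k\le Ck^{1-q}(\log k)^{q/2}$ for all large $k$.*

*(b) Under $(\mathrm U_B)$, put $\epsilon_0=p_bm/(24n^2)$. If a tame, coupled, greedy network has $L_K<\epsilon_0$, then*
$$K\ge cB^{q/(q-1)}.$$

**Discussion.** The signals in (b) are bounded by $B$, and $\epsilon_0$ does not depend on $B$. On an incoherent dictionary, (2) reaches this accuracy in $O(\log B)$ layers. Greedy training needs $\Omega(B^2)$ layers, or $\Omega(B^{3/2})$ with support selection, even with unlimited data and exact minimization at each stage.

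The last theorem drops tameness. It uses only that a coupled weight differs from the identity by a matrix of rank at most $m$, with rows in the row space of $A$.

**Theorem 4 (Arbitrary Coupled Weights).** *Let Assumption 1 hold, and consider any bounded coupled network, with or without support selection.*

*(a) Under $(\mathrm G)$, suppose that $\theta_k\le\Lambda$ and $L_k\le ML_0e^{-ck}$ for all $k$, where $M\ge1$ and $0<c\le1$. Then, for an absolute constant $C_*$,*
$$c\le C_*\,\frac mn\,\log\Lambda\,\log(n\Lambda M).$$

*(b) Under $(\mathrm U_B)$, if the network is greedy and $L_K<\epsilon_0$, then*
$$K\ge(1-o(1))\Big\lfloor\frac{n-1}{m}\Big\rfloor\frac{\log B}{\log\Lambda}\qquad(B\to\infty).$$

**Discussion.** Take $n=m^2$, $|S|=s$ and $(2s-1)\tilde\mu\le1/e$. For amplitudes uniform on $[-4,4]$, the network of [2] attains $c=1$ with $\Lambda=n$ and $M=3s$. For Gaussian amplitudes, every coupled network with polynomial $\Lambda$ and $M$ has $c=O(\log^2m/m)$. Similarly, under $(\mathrm U_B)$ with large $B$, greedy training over all coupled weights with $\Lambda=n$ needs $\Omega(m/\log m)$ times as many layers as (2).

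## 4 Conclusions

An accurate layer must have a small threshold, while recovering large signals requires a large sum of thresholds. For tame networks, this conflict determines the optimal rate on Gaussian amplitudes, the gain from support selection, and the cost of greedy training.

Our results concern noiseless measurements, and their constants depend on the dimension. Rare signals drive the Gaussian lower bounds, so these bounds need not be visible in 16-layer experiments. We do not know whether the polynomial lower bounds hold for all bounded networks. Without tameness we have proved only Theorem 4.

---

# Supplementary Material

**Some notation.** Let $\Phi(k,j)=W_2^{k-1}\cdots W_2^j$ for $j<k$, and $\Phi(k,k)=I$. Thresholding moves each entry by at most the threshold, so
$$x^{k+1}=W_1^kb+W_2^kx^k+d^k,\qquad\|d^k\|\le\sqrt n\,\theta_k.\tag{6}$$
We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$.

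All three amplitude laws are symmetric and have density at most $1$. The density is at least $10^{-4}$ on $1\le|t|\le4$, and on all of $[-4,4]$ under $(\mathrm G)$ and $(\mathrm U_B)$. Under $(\mathrm G)$ and $(\mathrm G_1)$, for $t\ge0$,
$$\Psi(t)\ge c_1e^{-t^2},\qquad\mathbb E\big[(1+\|x^*\|)^2;\ \|x^*\|>t\big]\le Ce^{-t^2/4},\tag{7}$$
where $c_1>0$ is absolute. The first bound follows from $\Psi(t)\ge\mathbb P(t+1\le|a|\le t+2)$. The second follows from $\mathbb Ee^{\|x^*\|^2/3}\le(\mathbb Ee^{a^2/3})^s<\infty$.

## A Proof of Theorem 1

**Lemma 1.** *If a fixed unit vector $u$ satisfies $|u^Tx^K|\le\sqrt n\,t$ for every signal, then $L_K\ge(p_b/n)\Psi(nt)$.*

*Proof.* We have $\|e^K\|^2\ge(|u^Tx^*|-\sqrt n\,t)_+^2$, and the right side is convex in $x^*$. Choose $i$ with $|u_i|\ge n^{-1/2}$. Given $S$ and $x_i^*$, the other entries have mean zero. Jensen's inequality therefore gives
$$L_K\ge p_b\,\mathbb E\big(|a|/\sqrt n-\sqrt n\,t\big)_+^2=(p_b/n)\Psi(nt).\qquad\square$$

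**Step 1: reduction to one variable.** As in [2, Theorem 1], we test one layer on several signals. Write $\theta=\theta_k>0$ and $\delta=\delta_k$. Condition on a support $S\ni1$ and on all entries of $x^*$ except $z=x_1^*$. The input to the thresholding operator is
$$v=(W_1^kA+W_2^k)x^*+W_2^ke^k .$$
The first coordinate of the first term is an affine function $\ell(z)$.

Call $z$ *good* if $\|e^k\|$ and $\|e^{k+1}\|$ are both at most $\delta/\Lambda$. For good $z$,
$$|v_1-\ell(z)|\le\delta,\qquad|x_1^{k+1}-z|\le\delta .$$
If also $|z|>\delta$, then $x_1^{k+1}$ is nonzero with the sign of $z$. Hence $v_1$ has that sign and $|v_1|>\theta$.

**Step 2: soft thresholding.** Let $q=2$. For good $z$ with $|z|>\delta$ we have $v_1=x_1^{k+1}+\theta\operatorname{sign}z$. Thus $g(z)=\ell(z)-z$ satisfies
$$|g(z)-\theta\operatorname{sign}z|\le2\delta.$$

Suppose there are good points $z_1\in[-2,-1]$, $z_2\in[1,2]$ and $z_3\in[3,4]$. Comparing $z_2$ with $z_3$ shows that the slope of $g$ has magnitude at most $4\delta$. Then
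$$2\theta-4\delta\le g(z_2)-g(z_1)\le16\delta,$$
contradicting $\theta\ge11\delta$. So one of these intervals contains no good point, and $z$ fails to be good with conditional probability at least $10^{-4}$.

**Step 3: support selection.** Let $q=3$. Suppose there are good points $z_\pm\in\pm(\delta,2\delta]$ and $z'_\pm\in\pm[1,2]$.

We have $\ell(z_+)-\ell(z_-)>2\theta-2\delta$ and $z_+-z_-\le4\delta$. So the slope of $\ell$ exceeds
$$\frac{\theta}{2\delta}-\frac12\ge5\max(\theta,1).$$
We also have $|\ell(z'_\pm)-z'_\pm|\le\theta+2\delta$ and $z'_+-z'_-\ge2$. So the slope is at most $1+\theta+2\delta\le3\max(\theta,1)$, a contradiction. One of the four intervals therefore contains no good point, and $z$ fails to be good with conditional probability at least $10^{-4}\delta$.

In both cases, averaging and using $\mathbb P(1\in S)=p_b$ gives (3). Markov's inequality gives (4).

**Step 4: the sum of the thresholds.** By (6),
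$$x^k=Ub+\sum_{j<k}\Phi(k,j+1)d^j$$
for a fixed $n\times m$ matrix $U$. In case (a) of Definition 1, choose a unit vector $u$ orthogonal to the range of $U$. Then $|u^Tx^k|\le\sqrt n\,\Lambda T_k$.

In case (b), normalize the common null vector $u$. Then $u^TW_1^j=0$ and $u^TW_2^j=u^T$ for all $j$, so $u^Tx^k=\sum_{j<k}u^Td^j$ and the same bound holds. Lemma 1 gives (5). $\square$

## B Proof of Theorem 2

Under Assumption 2, set
$$\gamma=1-q\alpha,\qquad D=\frac{3n}{\gamma},\qquad\lambda=1-\frac1{3nD},\qquad r=1-\frac{\gamma}{4D}.$$

**Lemma 2.** *Let $x^*$ be $s$-sparse. Suppose a projection layer with threshold $\theta>0$ maps $x^*+e$ to $x^*+e'$, and put $\rho=\max(\|e\|,D\theta)$.*

*(i) $\|e'\|^2\le\rho^2-\gamma\theta\rho$. In particular, $\|e'\|\le\rho-\gamma\theta/2$.*

*(ii) If $q=3$, $\|e\|\le D\theta$, and all nonzero entries of $x^*$ exceed $3D\theta$ in magnitude, then $\|e'\|^2\le\lambda\|e\|^2$.*

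*Proof.* The layer thresholds $v=x^*+h$, where $h$ is the orthogonal projection of $e$ onto $\ker A$. Write $e'=h-g$, so that $\|g\|_\infty\le\theta$. Let $J$ index the $p$ largest entries of $v$ in magnitude. It is empty if $q=2$ and has size $s$ if $q=3$.

(i) There are three kinds of coordinates:

- For $i\notin S\cup J$, $h_ig_i=|h_i|\min(|h_i|,\theta)\ge\theta|h_i|-\theta^2$.
- For $i\in J\setminus S$, $g_i\in\{0,h_i\}$, so $h_ig_i\ge0$.
- For $i\in S$, $h_ig_i\ge-\theta|h_i|$.

Summing gives
$$h^Tg\ge\theta\big(\|h\|_1-2\|h_S\|_1-\|h_{J\setminus S}\|_1\big)-n\theta^2\ge\gamma\theta\|h\|-n\theta^2 .$$
Hence $\|e'\|^2\le\|h\|^2-2\gamma\theta\|h\|+3n\theta^2$. Since $\rho\ge2\gamma\theta$, the convex function $t^2-2\gamma\theta t$ attains its maximum over $[0,\rho]$ at $\rho$. The claim follows from $\|h\|\le\rho$ and $3n\theta^2\le\gamma\theta\rho$.

(ii) We have $|v_i|>2D\theta$ on $S$ and $|v_i|\le D\theta$ off $S$. Thus $S\subset J$ and $|e'_i|\le|h_i|$ on $J$. Off $J$,
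$$|e_i'|=(|h_i|-\theta)_+\le(1-1/D)|h_i|.$$
Therefore $\|e'\|^2\le\|h\|^2-\|h_{J^c}\|^2/D$. Finally, $\alpha<1/3$ gives
$$\|h_{J^c}\|^2\ge\|h_{J^c}\|_1^2/n\ge4\|h\|^2/(9n).\qquad\square$$

**Step 1: proving (a).** Suppose $L_k\le\kappa\omega_k^q$ for all large $k$, where $\kappa>0$. By (4), $\theta_k\le C_1\kappa^{1/q}\omega_k$ for all large $k$, with $C_1$ depending only on $\Lambda$ and $p_b$. Since $\sum_{2\le j<k}\omega_j\sim2\sqrt{\log k}$, eventually
$$T_k\le3C_1\kappa^{1/q}\sqrt{\log k}.$$
By (5) and (7),
$$L_k\ge\frac{c_1p_b}{n}\,k^{-9n^2\Lambda^2C_1^2\kappa^{2/q}} .$$
If $9n^2\Lambda^2C_1^2\kappa^{2/q}\le1$, this contradicts $L_k=O(k^{-2})$.

**Step 2: an error bound for each signal.** Consider a projection network with $\theta_k\ge\theta_{k+1}\ge r\theta_k>0$. Put $z_k=(\|e^k\|-D\theta_k)_+$. Lemma 2(i) gives
$$\|e^{k+1}\|-D\theta_{k+1}\le z_k+D(\theta_k-\theta_{k+1})-\gamma\theta_k/2\le z_k-\gamma\theta_k/4 .$$
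Since $z_0\le\|x^*\|$, induction yields
$$\|e^k\|\le D\theta_k+\big(\|x^*\|-\gamma T_k/4\big)_+.\tag{8}$$

**Step 3: proving (b).** Take $\theta_k=(16/\gamma)\,\omega_{k+k_0}$, with $k_0$ large enough for Step 2 to apply. Then $\gamma T_k/4\sim8\sqrt{\log k}$. It suffices to treat large $k$. Put $j=\lfloor k/2\rfloor$, so that $\gamma T_j/4\ge4\sqrt{\log k}$.

By (7) and (8), signals with $\|x^*\|>4\sqrt{\log k}$ contribute $O(k^{-4})$ to $L_k$. All other signals satisfy $\|e^i\|\le D\theta_i$ for every $i\ge j$. This proves the case $q=2$.

For $q=3$, split these other signals into two groups. Those with a nonzero entry of magnitude at most $3D\theta_j$ have probability at most $6sD\theta_j$. They contribute $O(\theta_j^3)=O(\omega_k^3)$. For the rest, Lemma 2(ii) applies at every layer $i\ge j$, and they contribute at most $D^2\theta_0^2\lambda^{k/2}$.

**Step 4: proving (c).** Take $\theta_k=\theta=1/(4D)$, so that every nonzero entry exceeds $3D\theta$ in magnitude. By (8), $\|e^k\|\le D\theta$ for all $k\ge k_*:=\lceil4\|x^*\|/(\gamma\theta)\rceil$. From then on Lemma 2(ii) applies. Hence, for all $k$,
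$$\|e^k\|^2\le(1+\|x^*\|)^2\lambda^{k-k_*}.$$
The expectation of $(1+\|x^*\|)^2\lambda^{-k_*}$ is finite, because $\|x^*\|$ has a Gaussian tail.

**Step 5: proving (d).** Take $\theta_k=Kr^k$, so that $T_K\ge K$. By (8),
$$\|e^K\|\le DKr^K+(\|x^*\|-\gamma K/4)_+ .$$
Squaring and applying (7) gives $L_K\le Ce^{-cK}$. $\square$

## C Proof of Theorem 3

We first show that greedy training never chooses thresholds on the scale of the rare large signals. This does not need Assumption 2.

**Lemma 3.** *Under $(\mathrm U_B)$, we have $(p_b/n)\Psi(t)\ge\epsilon_0$ for $t\le B/2$. Moreover, every bounded, coupled, greedy network satisfies*
$$\theta_k\le\Theta:=14\Lambda\sqrt{sn/m}\quad\text{for all }k.$$

*Proof.* The wide component of the mixture gives $\Psi(B/2)\ge\frac{m}{nB^2}\cdot\frac{B^2}{24}$, which proves the first claim.

The covariance of $x^*$ is a multiple of the identity, so $\bar L_0(0)=(1-m/n)L_0$. Greediness gives
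$$L_{k+1}\le L_1\le\Big(1-\frac m{2n}\Big)L_0 .$$
Also $16/3\le\mathbb Ea^2\le6$ and $\mathbb E[a^2;|a|>4]\le\frac m{3n}\le\frac m{16n}\mathbb Ea^2$.

Let $Z=\{x^{k+1}\ne0\}$. Counting only the entries with $|x_i^*|\le4$, on the complement of $Z$, we obtain
$$L_{k+1}\ge\Big(1-\frac m{16n}\Big)L_0-16s\,\mathbb P(Z).$$
The two bounds on $L_{k+1}$ imply $\mathbb P(Z)\ge mL_0/(48sn)$.

On $Z$, the vector $v=x^*+W_2^ke^k$ that is thresholded has norm greater than $\theta_k$. Therefore
$$\theta_k^2\,\mathbb P(Z)\le\mathbb E\|v\|^2\le4\Lambda^2L_0,$$
and $\theta_k^2\le192\Lambda^2sn/m\le\Theta^2$. $\square$

**Step 1: the decrease available at each layer.** Apply a projection layer with threshold $\tau>0$ to $x^k$ and use Lemma 2.

If $\|e^k\|>D\tau$, the squared error falls by at least $\gamma\tau\|e^k\|$. Otherwise it rises by at most $D^2\tau^2$. When $q=3$, a rise also requires a nonzero entry of magnitude at most $3D\tau$, which has probability at most $6sD\tau$. With $C_2=6sD^3$, every greedy network therefore satisfies
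$$2(L_k-L_{k+1})\ge\gamma\tau\,\mathbb E\big[\|e^k\|;\ \|e^k\|>D\tau\big]-C_2\tau^q\qquad\text{for all }\tau>0.\tag{9}$$

**Step 2: the current loss bounds all later thresholds.** Let the network be bounded and greedy, and suppose $\delta_k>0$. By (3), some $j\in\{k,k+1\}$ satisfies
$$\mathbb P(\|e^j\|>\delta_k/\Lambda)\ge c_0\delta_k^{q-2},\qquad c_0=10^{-4}p_b/2.$$
Apply (9) at layer $j$ with $\tau=\zeta\delta_k$, where $0<\zeta\le1/(D\Lambda)$. This gives
$$2(L_j-L_{j+1})\ge\big(\gamma c_0\zeta/\Lambda-C_2\zeta^q\big)\delta_k^q .$$
Fix $\zeta$ small enough that the bracket is positive. Since the loss is nonincreasing, $\delta_k^q\le C_3(L_k-L_{k+2})$. Summing yields
$$\sum_{j\ge k}\delta_j^q\le2C_3L_k.\tag{10}$$
The constant $C_3$ does not depend on $B$. In particular, $\theta_k\to0$.

**Step 3: the lower bound in (a).** Suppose $L_k\le\kappa k\omega_k^q$ for all large $k$. For large $k$, Hölder's inequality and (10) give
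$$\sum_{j=k}^{2k-1}\theta_j\le11k^{1-1/q}(2C_3L_k)^{1/q}\le\frac{C_4\kappa^{1/q}}{\sqrt{\log k}} .$$
Summing over $k=2^i$ shows that $T_K\le C_5\kappa^{1/q}\sqrt{\log K}$ for all large $K$.

If $n^2\Lambda^2C_5^2\kappa^{2/q}\le1/2$, then (5) and (7) give $L_K\ge(c_1p_b/n)K^{-1/2}$. This contradicts $L_K=O(1/K)$.

**Step 4: the upper bound in (a).** For a greedy projection network, $\bar\theta=\sup_k\theta_k$ is finite by Step 2. A layer with zero threshold does not increase the error. Together with Lemma 2(i), this gives $\|e^k\|\le\max(\|x^*\|,D\bar\theta)$ for all $k$.

Let $K$ be large and put $R=4\sqrt{\log K}$, so that $R\ge\max(1,D\bar\theta)$. We may assume $L_K\ge K^{-3}$. By (7), for every $k\le K$,
$$\mathbb E\big[\|e^k\|^2;\ \|e^k\|>R\big]\le CK^{-4}\le L_k/4 .$$

Take $\tau=\xi(L_k/R)^{1/(q-1)}$. Since $L_k\le L_0\le s$, a small constant $\xi>0$ ensures both $D^2\tau^2\le L_k/4$ and $C_2\xi^{q-1}\le\gamma/4$. Errors with norm in $(D\tau,R]$ then account for at least half of $L_k$. So the expectation in (9) is at least $L_k/(2R)$, and
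$$L_k-L_{k+1}\ge\frac{\gamma\xi}{8}\,(L_k/R)^{q/(q-1)} .$$
By convexity of $t\mapsto t^{-1/(q-1)}$,
$$L_{k+1}^{-1/(q-1)}-L_k^{-1/(q-1)}\ge cR^{-q/(q-1)}\qquad(k<K).$$
Summing over $k<K$ gives $L_K\le CR^qK^{1-q}$.

**Step 5: proving (b).** By (5) and Lemma 3, $L_K<\epsilon_0$ requires $n\Lambda T_K>B/2$. Lemma 3 also gives $\theta_k\le11\Theta\delta_k$. By Hölder's inequality, (10) and $L_0\le6s$,
$$\frac{B}{2n\Lambda}<T_K\le11\Theta\,(12C_3s)^{1/q}K^{1-1/q}.$$
Hence $K\ge cB^{q/(q-1)}$. $\square$

## D Proof of Theorem 4

Let $N=\lfloor(n-1)/m\rfloor$. The next lemma divides the network into $N$ blocks and finds a direction in which amplification does not carry over between blocks.

**Lemma 4.** *For a bounded coupled network and any integers $0=k_0\le k_1\le\dots\le k_N=K$,*
$$L_K\ge\frac{p_b}n\,\Psi(nt),\qquad t=\sum_{i<N}\ \sum_{k_i\le j<k_{i+1}}\Lambda^{k_{i+1}-j-1}\theta_j .$$

*Proof.* Matrices of the form $I-UA$ are closed under multiplication. Hence $\Phi(K,k_i)=I-U_iA$ for some $U_i\in\mathbb R^{n\times m}$. Since $Nm<n$, some unit vector $u$ is orthogonal to the ranges of $U_0,\dots,U_{N-1}$. It satisfies
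$$u^T\Phi(K,k_i)=u^T\qquad(0\le i\le N).$$

For coupled layers, (6) reads $e^{k+1}=W_2^ke^k+d^k$, with $e^0=-x^*$. Using $u^T\Phi(K,0)=u^T$, we obtain
$$u^Tx^K=\sum_{j<K}u^T\Phi(K,j+1)d^j .$$
For $k_i\le j<k_{i+1}$ we have $u^T\Phi(K,j+1)=u^T\Phi(k_{i+1},j+1)$, whose norm is at most $\Lambda^{k_{i+1}-j-1}$. Thus $|u^Tx^K|\le\sqrt n\,t$, and Lemma 1 applies. $\square$

**Step 1: proving (a).** In this step $C$ denotes absolute constants. Put $X=n\Lambda M$. We may assume $n\ge4m$ and $c\ge1/n$, since otherwise the claim holds with $C_*=4$.

Inequality (4) with $q=3$ applies with or without support selection. Since $L_0=np_b$, it gives $\delta_k^3\le2\cdot10^4\Lambda^2Mn\,e^{-ck}$. Therefore
$$\theta_k\le11\Lambda\delta_k\le300X^2e^{-ck/3}.$$

Let $y=c/(6\log\Lambda)\le1/6$. Define $k_0=0$ and $k_{i+1}=k_i+1+\lfloor yk_i\rfloor$, and put $K=k_N$. For $k_i\le j<k_{i+1}$,
$$\Lambda^{k_{i+1}-j-1}\le\Lambda^{yk_i}\le e^{cj/6}.$$
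The quantity $t$ in Lemma 4 is thus at most $300X^2(1+6/c)\le2100X^3$. By Lemma 4 and (7),
$$Mnp_b\,e^{-cK}\ge L_K\ge\frac{c_1p_b}{n}\,e^{-n^2t^2}.$$
Taking logarithms and using $c\ge1/n$ gives $K\le CX^9$.

On the other hand, $k_1=1$, $k_{i+1}\ge(1+y)k_i$, and $N-1\ge n/m-2\ge n/(2m)$. Hence
$$K\ge(1+y)^{N-1}\ge e^{yn/(4m)} .$$
Comparing the two bounds gives $y\le C(m/n)\log X$, which is (a).

**Step 2: proving (b).** Apply Lemma 4 with $k_i=\min(i\lceil K/N\rceil,K)$. By Lemma 3, $t\le K\Theta\Lambda^{K/N}$, and $L_K<\epsilon_0$ requires $nt>B/2$. Therefore
$$\frac KN\log\Lambda+\log K>\log B-\log(2n\Theta).$$
Since $\Theta$ does not depend on $B$, it follows that $K\ge(1-o(1))N\log B/\log\Lambda$. $\square$
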